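# Computational Limits on the Accuracy of Aggregated Teams of Language Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that at least $m$ out of $n$ machines identify a language from positive data, each by a grammar with at most $a\ge 1$ errors. Jain and Sharma showed that a single machine can replace such a team when $m/n>2/3$. Their bounds on the errors of that machine, however, grow without limit as the ratio approaches $2/3$. We study how far these bounds can be improved.

For every ratio above $2/3$, at most $(4+2\sqrt3)a<7.47a$ errors suffice. No constant below $4+\sqrt2>5.41$ works for all $a$ and all such teams. If only errors of commission are counted, and finitely many omissions are tolerated, then the optimum for each such team is exactly
$$\kappa=\min\left\{\left\lfloor\frac{(2m-n)a}{3m-2n}\right\rfloor,\ \left\lfloor\frac{(2n-m)a}{2m-n}\right\rfloor\right\}.$$
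The optimal total number of errors lies between $\kappa$ and $2\kappa+1$. The two constants above also apply when a team with $n=2m$, $m$ odd, is replaced by two machines, or a team with $m/n>2/5$ by three, one of which must succeed. The best constant for the total number of errors is left open.

Categories and Subject Descriptors: F.1.1 [Models of Computation]: Computability theory; I.2.6 [Learning]: Induction
General Terms: Theory
Additional Key Words and Phrases: Team learning, anomalies, aggregation

## 1 Introduction

A team of learning machines succeeds on a language if a prescribed number of its members identify that language. Replacing a team by one machine is called *aggregation*. When the successful members are allowed to make errors, their errors may accumulate in the grammar of the machine that replaces them. This paper asks how much accumulation is unavoidable.

For error-free identification from positive data, Osherson, Stob, and Weinstein [9] showed that aggregation is possible when more than two thirds of the members succeed; see also [5] and the survey [1]. Jain and Sharma [6] extended this result, and several simulations of large teams by small ones, to grammars with at most $a$ errors. Each of their bounds [6, Theorems 2, 3, 4, 11, 27] multiplies $a$ by a factor that is unbounded over the teams concerned. We know of no later improvement of these bounds. Related trade-offs between team size and errors were studied for functions by Smith [12] and Daley [3], and for indexed families by Tabe and Zeugmann [13].

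Our contributions are the following.

(a) In all five of these theorems the factor can be replaced by the absolute constant $4+2\sqrt3$. The error-free simulation for ratios above $5/8$ [6, Theorem 21] extends to grammars with errors, with the constant $23$.

(b) For every team with ratio above $2/3$ and every $a\geq 1$, we find the exact number of errors of commission that aggregation requires when finitely many omissions are allowed. This also determines the optimal total number of errors up to a factor of about two.

(c) For the simulations in [6, Theorems 2, 11, 27], no constant below $4+\sqrt2$ is possible.

Part (a) is Corollary 1 together with Theorems 2 and 7. Part (b) is Corollary 2, and part (c) is Theorem 6. All the lower bounds come from one tool, Theorem 3, which turns a winning strategy in a combinatorial game into a diagonalization.

Section 2 describes the results informally. Sections 3 and 4 fix notation and definitions, and Section 5 gives the proofs.

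## 2 Discussion

Suppose that $m$ out of $n$ machines succeed, where $m/n>2/3$, and put $f=n-m$. A simulating machine can find, in the limit, the final grammars of $m$ members. At most $f<m/2$ of these grammars have more than $a$ errors. The simulation in [6] takes their majority vote, and has at most $\lceil (m+1)/2\rceil a$ errors. A finer count [6, Theorem 3] gives roughly $2a(2m-n)/(3m-2n)$.

For example, if $67$ out of $100$ machines make at most one error each, the guarantee in [6] is $34$ errors. Our results lower it to $7$. They also show that, with finitely many omissions allowed, $3$ errors of commission suffice and $2$ do not.

A majority vote is vulnerable because the bad grammars may all contain the same large set of wrong elements. Each such element then needs very few votes from good grammars. We therefore *trim* the grammars before they vote: a grammar may continue its enumeration only while enough of the others nearly contain what it has produced. Good grammars are unaffected, and a bad grammar is left with at most $3a$ wrong elements. This is a one-sided, effective form of the device of Nemirovsky and Yudin [8] of selecting an estimate that is close to most of the others.

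For errors of commission, trimming and voting is exactly optimal among all learning machines. The formula for the optimum changes at the ratio $5/7$. Above this ratio trimming is not needed, and below it trimming keeps the count under $4a$.

Our lower bounds beyond $2a$ are due to computability. Any two majorities of the $m$ grammars intersect, so any two languages compatible with these grammars differ in at most $2a$ places. A noneffective learner could therefore always manage with $2a$ errors. An algorithmic learner must instead converge to a grammar that watches the enumerations of the others, and this grammar can never withdraw an element. Our diagonalizations repeatedly make it accept an element, and then leave that element out of the language.

## 3 Notation

For recursion theory we follow [11]. $N$ is the set of natural numbers and $[i\,..\,j]=\{x\mid i\le x\le j\}$. The cardinality of $X$ is $|X|$. We write $X=^aY$ if the symmetric difference of $X$ and $Y$ has at most $a$ elements.

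$W_g$ is the r.e. language with grammar $g$ in a fixed acceptable system. $W_{g,s}\subseteq[0\,..\,s]$ is the part of it enumerated in $s$ steps. With $\langle\cdot,\cdot\rangle$ a recursive pairing function, the $i$-th *cylinder* is $\mathrm{Cyl}_i=\{\langle i,y\rangle\mid y\in N\}$.

Throughout, $a\ge1$. Whenever integers $m$ and $f$ with $0\le f<m/2$ are given, we put
$$w=m-f,\qquad d=m-2f,$$
$$\kappa=\min\left\{\left\lfloor\frac{wa}{d}\right\rfloor,\left\lfloor\frac{(w+3f)a}{w}\right\rfloor\right\},\qquad \beta=\min\{2\kappa+1,\ \lfloor(4+2\sqrt3)a\rfloor\}.$$
Since $w+3f=4w-3d$, we have
$$\frac wd-\frac{w+3f}{w}=\frac{(w-d)(w-3d)}{wd}.$$
Thus $\kappa$ equals its first term if $w\le3d$, and its second term if $w\ge3d$. Moreover $a\le\kappa\le4a-1$, and $\kappa=4a-1$ whenever $w\ge 3da$.

## 4 Definitions

### 4.1 Language Identification

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, is $L$. Its initial segment of length $v$ is $T[v]$. A *machine* is a total recursive map from finite sequences to grammars. It *converges* on $T$ to $g$ if it outputs $g$ on almost all initial segments of $T$.

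**Definition 1** Let $T$ be a text for $L$.

(a) [2, 4, 10] A machine $\mathbf{TxtEx}^b$-*identifies* $T$ if it converges on $T$ to some $g$ with $W_g=^bL$.

(b) A machine $\mathbf{TxtEx}^{c,*}$-*identifies* $T$ if it converges on $T$ to some $g$ such that $|W_g-L|\le c$ and $L-W_g$ is finite.

The elements of $W_g-L$ are errors of *commission*, and those of $L-W_g$ are errors of *omission*. Note that $\mathbf{TxtEx}^b$-identification implies $\mathbf{TxtEx}^{b,*}$-identification.

### 4.2 Team Identification

**Definition 2** (following [6]) Let $\mathbf I$ be a criterion from Definition 1. A class $\mathcal L$ of r.e. languages belongs to $\mathbf{Team}^m_n\mathbf I$ if there are $n$ machines such that every text for a language in $\mathcal L$ is $\mathbf I$-identified by at least $m$ of them. We write $\mathbf I$ for $\mathbf{Team}^1_1\mathbf I$, and call $m/n$ the *success ratio*.

## 5 Results

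### 5.1 Simulations with a Bounded Error Factor

**Theorem 1** *Let $0\le f<m/2$, $r\ge1$, and $n=m+r(f+1)-1$. Then*
$$\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{Team}^1_r\mathbf{TxtEx}^{\kappa,*}\ \cap\ \mathbf{Team}^1_r\mathbf{TxtEx}^{\beta}.$$

Taking $f=\lceil m/2\rceil-1$, and adding idle machines to the team if necessary, we obtain the following improvement of [6, Theorems 2, 3, 11, 27].

**Corollary 1** *Suppose that one of the following holds:*

(i) *$m/n>2/3$ and $r=1$;*

(ii) *$m$ is odd, $n=2m$, and $r=2$;*

(iii) *$m/n>2/5$ and $r=3$.*

*Then $\mathbf{Team}^m_n\mathbf{TxtEx}^a$ is contained in both $\mathbf{Team}^1_r\mathbf{TxtEx}^{4a-1,*}$ and $\mathbf{Team}^1_r\mathbf{TxtEx}^{\lfloor(4+2\sqrt3)a\rfloor}$.*

The next result does the same for [6, Theorem 4].

**Theorem 2** *For $j\ge1$, $\mathbf{Team}^{2j}_{3j}\mathbf{TxtEx}^a\subseteq\mathbf{Team}^2_3\mathbf{TxtEx}^{\lfloor(4+2\sqrt3)a\rfloor}$.*

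Both proofs select members of the team in the manner of [6]. The improvement comes from the following lemma.

**Lemma 1** *Let $0\le f<m/2$. From $g_1,\dots,g_m$ one can compute two grammars with the following property. If $W_{g_i}=^aL$ for at least $w$ indices $i$, then the first grammar has at most $\kappa$ errors of commission and at most $wa$ errors of omission for $L$, and the second has at most $\beta$ errors in all.*

PROOF. Let $U_i$ be the union of those sets $W_{g_i,s}$ for which
$$|W_{g_i,s}-W_{g_l}|\le2a\quad\text{for at least $f+1$ indices }l.\tag{1}$$
Condition (1) is r.e., so $U_i$ is r.e. uniformly in $g_1,\dots,g_m$. For $1\le t\le w$, let $V_t$ be the set of numbers that belong to at least $t$ of $U_1,\dots,U_m$.

Fix a set $G$ of $w$ indices $i$ with $W_{g_i}=^aL$, and put
$$\alpha=\sum_{i\in G}|W_{g_i}-L|,\qquad\omega=\sum_{i\in G}|L-W_{g_i}|.$$
Then $\alpha+\omega\le wa$.

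If $i\in G$, then (1) holds for all $s$, as witnessed by the $w\geq f+1$ members of $G$. Hence $U_i=W_{g_i}$. For arbitrary $i$, one of the witnesses in (1) lies in $G$, so (1) implies $|W_{g_i,s}-L|\le3a$. As the sets $W_{g_i,s}$ form a chain, $|U_i-L|\le3a$.

An element of $V_t-L$ lies in at least $t$ sets $U_i$, of which at least $t-f$ have $i\in G$. An element of $L-V_t$ is missing from at least $w-t+1$ sets $U_i$ with $i\in G$. Therefore
$$t\,|V_t-L|\le\alpha+3fa,\qquad(t-f)\,|V_t-L|\le\alpha,\qquad(w-t+1)\,|L-V_t|\le\omega.\tag{2}$$
By (2), a grammar for $V_w$ serves as the first grammar. For the second, consider three thresholds.

- For $t=f+\lceil d/2\rceil$, both $t-f$ and $w-t+1$ are at least $d/2$. So $V_t$ has at most $2wa/d$ errors.
- For $t=\lceil w/2\rceil$, both $t$ and $w-t+1$ are at least $w/2$. So $V_t$ has at most $2(w+3f)a/w$ errors.
- Let $t=\lceil\theta w\rceil$, where $\theta=\sqrt3/(1+\sqrt3)>1/2$. Then the number of errors is at most
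$$\frac{3fa}{\theta w}+\frac{\alpha+\omega}{(1-\theta)w}\le\Big(\frac3\theta+\frac1{1-\theta}\Big)a=(4+2\sqrt3)a.$$

The better of the first two thresholds gives at most $2\kappa+1$ errors. Hence one of the three, depending only on $m,f,a$, gives at most $\beta$. ∎

We use a standard fact about searching in the limit. Consider a condition on $z$ and $T$ of the form $(\exists u)(\forall v)R(z,u,T[v])$, with $R$ recursive. Whenever some $z$ satisfies it, a machine reading $T$ can converge to such a $z$, by following the least pair $\langle z,u\rangle$ not yet refuted. The conditions "$\mathbf M$ converges on $T$ to $g$" and "$W_g\ne^a\mathrm{content}(T)$" have this form. The result of one search may be used as a parameter in another.

Given a team and a text $T$, we can thus form a *list* $g_1,g_2,\dots$ with one entry for the final grammar of each convergent member. Each entry that exists is found in the limit. Call an entry *good* if $W_{g_i}=^a\mathrm{content}(T)$, and *bad* otherwise. If $m$ out of $n$ members succeed on $T$, the list has at least $m$ good entries and at most $n-m$ bad ones.

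PROOF OF THEOREM 1. Fix a text on which the team succeeds. We define sets $E_1,E_2,\dots$, where $E_q$ consists of the positions of $(q-1)(f+1)$ bad entries. Let $E_1=\emptyset$. If $E_q$ is defined, then the list has at least $m+|E_q|$ entries, and we put
$$S_q=[1\,..\,m+|E_q|]-E_q.$$
This set has $m$ elements. If it contains the positions of at least $f+1$ bad entries, find $f+1$ of them in the limit and add them to $E_q$ to obtain $E_{q+1}$.

The $q$-th simulating machine, $1\le q\le r$, applies Lemma 1 to its current approximations of the entries with positions in $S_q$. Since $r(f+1)>n-m$, the set $E_{r+1}$ is undefined. For the last $q$ such that $E_q$ is defined, at most $f$ entries in $S_q$ are bad. So the $q$-th machine converges to a grammar with the accuracy given by Lemma 1. The two grammars of that lemma give the two inclusions. ∎

PROOF OF THEOREM 2. The first machine converges to $g_1$. The other two use the second grammar of Lemma 1. The second machine applies it to $g_2,\dots,g_{2j}$ with $f=j-1$, and the third to $g_1,\dots,g_{2j+1}$ with $f=j$.

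If the list has just $2j$ entries, then all are good and the first two machines succeed. Otherwise the third machine succeeds, because at most $j$ entries are bad. In that case the first machine also succeeds if $g_1$ is good, and the second does if $g_1$ is bad. ∎

### 5.2 A Diagonalization Tool

We describe a game $\Gamma(m,f,a,b)$, for $0\le f<m/2$, between *Builder* and *Chooser*. It is played with *points*, each of which has a *support*, a subset of $[1\,..\,m]$. For a set $Y$ of points, $Y_i$ denotes the set of those points of $Y$ whose support contains $i$.

A *position* is a finite set $P$ of points, initially empty. Builder may discard points from $P$ at any time. In each round Builder makes an *offer* $(X,C)$. Here $C\subseteq P$, and $X$ is a set of new points which is either finite, or infinite with all its points having the same support. The offer must satisfy

(O1) $(P\cup X)_i=^aC\cup X$ for at least $w$ indices $i$;

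(O2) $|P-C|+|X|>b$.

If $X=\emptyset$, Builder wins. Otherwise Chooser picks one point of $X$, and that point is added to $P$.

A strategy for Builder is *winning* if it is recursive and wins every play in finitely many rounds. It is *plain* if in each of its offers $X$ is empty or infinite.

In the diagonalization, $P$ will consist of elements that the opposing grammar has already enumerated. By (O1), the team can identify a language that contains $C\cup X$ and avoids $P-C$. By (O2), the opposing grammar fails on this language unless it enumerates a point of $X$.

**Theorem 3** *Let $0\le f<m/2$, $r\ge1$, and $n=m+f+(r-1)\lceil m/2\rceil$. If Builder has a winning strategy in $\Gamma(m,f,a,b)$, then*
$$\mathbf{Team}^m_n\mathbf{TxtEx}^a-\mathbf{Team}^1_r\mathbf{TxtEx}^b\ne\emptyset.$$
*If the strategy is plain, the same holds with $\mathbf{TxtEx}^{b,*}$ in place of $\mathbf{TxtEx}^b$.*

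The coding of grammars into cylinders, and the step from $r-1$ to $r$, are adapted from [6, Theorems 6 and 8].

PROOF. Say that cylinder $i$ *describes* $L$ if $\{y\mid\langle i,y\rangle\in L\}$ has a greatest element $e$, and $W_e=^aL$. Let $\mathcal L$ be the class of languages described by at least $m$ of the cylinders $1,\dots,n$. Let the $i$-th machine of a team output the greatest $y$ for which it has seen $\langle i,y\rangle$. This team witnesses $\mathcal L\in\mathbf{Team}^m_n\mathbf{TxtEx}^a$.

Below, "fails" refers to $\mathbf{TxtEx}^b$, or to $\mathbf{TxtEx}^{b,*}$ if the strategy is plain. An *$r$-instance* consists of

- machines $\mathbf M_0,\dots,\mathbf M_{r-1}$ and a finite sequence $\sigma$;
- disjoint recursive sets $B,R\subseteq\mathrm{Cyl}_0$, with $R$ infinite;
- a set $I$ of $f+(r-1)\lceil m/2\rceil$ positive integers.

Put $A=\mathrm{content}(\sigma)\cup B\cup R\cup\bigcup_{i\in I}\mathrm{Cyl}_i$. A set is *admissible* if it contains $\mathrm{content}(\sigma)\cup B$ and is contained in $A$.

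**Claim.** *Uniformly in an $r$-instance, one can enumerate admissible sets $U_1,\dots,U_m$ with the following property. Some admissible $L$ has a text extending $\sigma$ on which all $r$ machines fail, and*
$$|\{i\mid U_i=^aL\}|+|\{i\in I\mid\text{cylinder $i$ describes }L\}|\ge m.\tag{3}$$

The claim implies the theorem. Given $r$ machines, take $B=\emptyset$, $R=\mathrm{Cyl}_0$, and $I=[m+1\,..\,n]$. By the recursion theorem, we may let $\sigma$ list $\langle1,e_1\rangle,\dots,\langle m,e_m\rangle$, where $W_{e_i}=U_i$. Then (3) gives $L\in\mathcal L$.

We prove the claim by induction on $r$. Every $U_i$ enumerates $B$ in the background. Let $\sigma_0=\sigma$ and go to stage $0$.

Begin stage $s$

1. Enumerate $\mathrm{content}(\sigma_s)$ into every $U_i$. Let $\mathbf M=\mathbf M_{s\bmod r}$ and $V=W_{\mathbf M(\sigma_s)}$.
2. Search for an extension $\tau$ of $\sigma_s$ with $\mathrm{content}(\tau)\subseteq A$ and $\mathbf M(\tau)\ne\mathbf M(\sigma_s)$. While the search lasts, run the subroutine below.
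3. If $\tau$ is found, stop the subroutine. Obtain $\sigma_{s+1}$ from $\tau$ by appending $B\cap[0\,..\,s]$ and everything enumerated so far into any $U_i$. Go to stage $s+1$.

End stage $s$

*Subroutine for $r=1$.* We play Builder's strategy, using elements of $R$ as points. We maintain a finite set $K$, disjoint from the position $P$ and initially equal to $\mathrm{content}(\sigma_s)$. Whatever enters $K$ is enumerated into every $U_i$. Between rounds, $P\subseteq V$, and apart from $B$ the set $U_i$ has received exactly $K\cup P_i$. Discarded points are moved to $K$.

For an offer $(X,C)$, take the points of $X$ from $R-(K\cup P)$, using all of this set if $X$ is infinite. By the recursion theorem and padding, find $e$ such that
$$W_e=B\cup K\cup\{\langle i,e\rangle\mid i\in I\}\cup C\cup X,$$
with $e$ greater than every second coordinate occurring in $K$. Add the pairs $\langle i,e\rangle$, $i\in I$, to $K$. Then start enumerating $X_i$ into $U_i$, for each $i$, and wait for some $x\in X$ to appear in $V$.

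If such an $x$ appears, treat it as Chooser's pick. Stop enumerating $X$, and put $x$ into $U_i$ for each $i$ in its support. Move to $K$ all other points of $X$ already enumerated into some $U_i$, and begin the next round.

*Subroutine for $r>1$.* Make the following partitions:

- $R$ into infinite recursive sets $R_0,R_1,R_2$;
- $[1\,..\,m]$ into sets $J_1,J_2$, each of size at most $\lceil m/2\rceil$;
- $I$ into sets $I_0,I'$, where $|I_0|=\lceil m/2\rceil$.

For $v=1,2$, apply the induction hypothesis to the machines other than $\mathbf M$, with $(\sigma^v,B\cup R_v,R_0,I')$ in place of $(\sigma,B,R,I)$. Call the resulting sets $U^v_1,\dots,U^v_m$.

Here $\sigma^v$ extends $\sigma_s$ by one pair $\langle i,e\rangle$ for each $l\notin J_v$. The first coordinates of these pairs are distinct members of $I_0$. The number $e$ is a grammar for $U^v_l$ that exceeds every second coordinate occurring in $\sigma_s$. The recursion theorem and padding provide these grammars uniformly. Finally, for each $l\in J_v$, enumerate $U^v_l$ into $U_l$.

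Both subroutines enumerate only elements of $A$, so every $U_i$ is admissible. There are two cases.

*Case 1: Every stage ends.* Let $T=\bigcup_s\sigma_s$ and $L=\mathrm{content}(T)$. Then $U_i=L$ for all $i$, and each of the $r$ machines changes its conjecture infinitely often on $T$.

*Case 2: Stage $s$ does not end.* Then $\mathbf M$ converges to a grammar for $V$ on every text that extends $\sigma_s$ and has content within $A$.

*Case 2.1: $r=1$.* As the strategy is winning, some offer $(X,C)$ is never answered. Let $L=W_e$, for the number $e$ of that round. With the final values of $K$ and $P$,
$$L=B\cup K\cup C\cup X,\qquad U_i=B\cup K\cup(P\cup X)_i.$$
By (O1), at least $w$ of the sets $U_i$ satisfy $U_i=^aL$. All $f$ cylinders in $I$ describe $L$, so (3) holds.

Moreover $P-C\subseteq V-L$ and $X\subseteq L-V$. By (O2), $V\ne^bL$. If the strategy is plain, then either $L-V$ is infinite or $|V-L|>b$. So $\mathbf M$ fails on every text for $L$ that extends $\sigma_s$.

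*Case 2.2: $r>1$.* Let $L^1,L^2$ be the languages given by the induction hypothesis. Both are admissible for the present instance. For $l\in J_v$ we have $U_l=U^v_l$. For $l\notin J_v$, a grammar for $U^v_l$ is the greatest code in the corresponding cylinder of $L^v$. Hence both $L^1$ and $L^2$ satisfy (3).

Now $R_1\subseteq L^1$, while $R_1\cap L^2$ is finite. So $V$ differs infinitely from some $L^v$. On the text for $L^v$ given by the induction hypothesis, $\mathbf M$ fails, and so do the other $r-1$ machines. ∎

### 5.3 The Exact Number of Errors of Commission

**Theorem 4** *Let $0\le f<m/2$, $r\ge1$, and $n=m+f+(r-1)\lceil m/2\rceil$. Then*
$$\mathbf{Team}^m_n\mathbf{TxtEx}^a-\mathbf{Team}^1_r\mathbf{TxtEx}^{\kappa-1,*}\ne\emptyset.$$

The team sizes in Theorems 1 and 4 agree if $r=1$ or $f=\lceil m/2\rceil-1$. This gives the following corollaries.

**Corollary 2** *Let $2/3<m/n\le1$. Then $\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^{c,*}$ if and only if*
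$$c\ \ge\ \kappa=\min\left\{\left\lfloor\frac{(2m-n)a}{3m-2n}\right\rfloor,\left\lfloor\frac{(2n-m)a}{2m-n}\right\rfloor\right\}.$$
*The least $b$ with $\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{TxtEx}^b$ satisfies $\kappa\le b\le2\kappa+1$.*

**Corollary 3** *$\mathbf{Team}^{2j+1}_{4j+2}\mathbf{TxtEx}^a\subseteq\mathbf{Team}^1_2\mathbf{TxtEx}^{c,*}$ if and only if*
$$c\ge\min\{(j+1)a,\ \lfloor(4j+1)a/(j+1)\rfloor\}.$$

**Corollary 4** *For every $a\geq1$, each of the three cases of Corollary 1 includes teams for which the bound $4a-1$ is optimal.*

In particular, the bounds of [6, Theorems 2 and 11] on the total number of errors are optimal for $(m,n)=(3,4),(5,7),(3,6),(5,10)$. By Corollary 1 they are never optimal when $m\ge15$.

We prepare the proof with a basic move for Builder. Suppose that $|Q|\ge w$, that $C\subseteq P$, and that $P_i=^aC$ for all $i\in Q$. Then Builder may offer $(X,C)$, where $X$ consists of infinitely many points with support $Q$. Whatever Chooser does, one point with support $Q$ is added to $P$. We say that Builder *forces* this point *with center* $C$. We call $|P_i|$ the *load* of the index $i$.

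**Lemma 2** *Let $F,D_0,D_1,D_2$ be disjoint sets of indices, with $|F|=f$ and $|D_0|=|D_1|=|D_2|=d$. Suppose that the indices in $F$ have load at most $\ell\le a$, and that those in $D_0\cup D_1\cup D_2$ have load $0$. Then Builder can force three batches of points:*

- *$a-\ell$ points with support $F\cup D_0$;*
- *$a$ points with support $F\cup D_1$;*
- *$a$ points with support $F\cup D_2$.*

*If $\ell=a$, the set $D_0$ is not needed.*

PROOF. Each support has $f+d=w$ elements. For the first batch use the center $\emptyset$. This is allowed because all loads in $F\cup D_0$ stay at most $a$.

For the other two batches, let $C$ consist of the points added since the end of the first batch. If $i\in F$, then $P_i$ consists of $C$ and at most $a$ older points. During the second batch, $P_i=C$ for $i\in D_1$. During the third batch, for $i\in D_2$, the set $P_i$ is $C$ without the $a$ points of the second batch. ∎

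We also use McNaughton's wrap-around rule [7]. Let $\nu\ge a$. Given $q$ indices, assign to the $l$-th of them, $0\le l<q$, the *arc* $\{la,\dots,la+a-1\}$ of residues modulo $\nu$. Every arc has $a$ elements, and every residue lies in at least $\lfloor qa/\nu\rfloor$ arcs.

PROOF OF THEOREM 4. We show that Builder can force $\kappa$ points so that at least $w$ indices end with load at most $a$. The offer $(\emptyset,\emptyset)$ then wins $\Gamma(m,f,a,\kappa-1)$. This strategy is plain, so Theorem 3 applies. Fix a set $F$ of $f$ indices, and let $G$ consist of the other $w$ indices.

*Case 1: $w\le3d$.* Here $\kappa=\lfloor wa/d\rfloor\le3a$. Assign an arc $A_i$ modulo $\kappa$ to each $i\in G$. Each residue lies in at least $d$ arcs, so
$$Q_x=F\cup\{i\in G\mid x\in A_i\}$$
has at least $w$ elements. Builder forces points named $x=0,\dots,\kappa-1$, in this order, with supports $Q_x$.

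To find a center for $x$, let $J$ be the set of residues of $x-a+1,\dots,x+a$. It has $\min\{\kappa,2a\}$ elements. Every arc containing $x$ lies in $J$ and omits at most $a$ elements of $J$. Also, at most $a$ residues lie outside $J$. Restricting these sets to the points already present, we see that $C=J\cap[0\,..\,x-1]$ satisfies $P_i=^aC$ for all $i\in Q_x$. At the end, each index in $G$ has load $a$.

*Case 2: $w>3d$.* Here $f>2d$, and so $m-2d>w$. Since $w+3f=2w+(m-2d)$,
$$\kappa=2a+\nu,\qquad\text{where }\nu=\lfloor(m-2d)a/w\rfloor\ge a.$$
Choose disjoint sets $D_1,D_2\subseteq G$ of size $d$. Assign arcs modulo $\nu$ to the $m-2d$ indices outside $D_1\cup D_2$. Each residue lies in at least $w$ arcs.

For each residue, Builder forces a point supported by the indices whose arcs contain that residue. The center $\emptyset$ works throughout, because no load exceeds $a$. Builder then forces $2a$ further points by Lemma 2, with $\ell=a$. These points are supported within $F\cup D_1\cup D_2$, and they give each index in $D_1\cup D_2$ the load $a$. So all indices in $G$ end with load at most $a$. ∎

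### 5.4 Lower Bounds on the Total Number of Errors

When omissions are counted as well, Builder can use finite offers to make Chooser accept points with smaller supports. The first consequence is that no fixed ratio below $1$ allows the factor $2$ for all $a$ and all team sizes.

**Theorem 5** *Let $p$ be rational, $2/3<p<1$, and let $0<\lambda<(3p-1)/(2p-1)$. For every sufficiently large $a$, and all $m,n$ with $m/n=p$ that are sufficiently large in terms of $a$,*
$$\mathbf{Team}^m_n\mathbf{TxtEx}^a-\mathbf{TxtEx}^{\lfloor\lambda a\rfloor}\ne\emptyset.$$

As $p$ tends to $1$, both this lower bound and the factor $(4p-2)/(3p-2)$ obtained by majority vote tend to $2$. So majority vote is asymptotically optimal at that end of the range, and the factor $2$ in Corollary 2 cannot be reduced. The next theorem concerns the other end.

**Theorem 6** *Let $0<\lambda<4+\sqrt2$. For every sufficiently large $a$, every $m$ sufficiently large in terms of $a$, and every $r\ge1$,*
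$$\mathbf{Team}^m_{m+r\lceil m/2\rceil-1}\mathbf{TxtEx}^a-\mathbf{Team}^1_r\mathbf{TxtEx}^{\lfloor\lambda a\rfloor}\ne\emptyset.$$

**Corollary 5** *In none of the three cases of Corollary 1 can $4+2\sqrt3$ be replaced by a constant below $4+\sqrt2$.*

For case (ii) of the corollary take $m$ odd, and for case (iii) take $m$ even.

PROOF OF THEOREMS 5 AND 6. Let $f=n-m$ for Theorem 5. Let $f=\lceil m/2\rceil-1$ for Theorem 6, so that $d\le2$ in that case. In both cases $m/f$ is bounded as $m$ grows. Put $b=\lfloor\lambda a\rfloor<6a$. By Theorem 3, it suffices to give a winning strategy in $\Gamma(m,f,a,b)$.

Fix a rational $\delta=u/q$ with $0<u<q$, to be chosen below independently of $a$ and $m$. Constants hidden by $O(\cdot)$ are also independent of $a$ and $m$.

*The strategy.* Builder plays in *phases*, each of which adds one point to the position. Suppose that $s$ phases are complete, so that $|P|=s$. Let $\ell_i$ be the load of $i$, and let $\ell=\max_i\ell_i$. We maintain $\ell\le a$. If $s>b$, Builder wins by offering $(\emptyset,\emptyset)$. Otherwise Builder plays the following phase.

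1. Let $Q$ consist of $w$ indices of least load. Divide $Q$ into *classes* of equal load. Partition $Q$ into $q$ parts, so that each class is divided among the parts as evenly as possible. Arrange the parts in a cycle. A *pattern* is a union of $u$ consecutive parts, so there are $q$ patterns.

2. (For Theorem 6 only.) Let $F=[1\,..\,m]-Q$. Choose disjoint sets $D_0,D_1,D_2\subseteq Q$, each consisting of $d$ indices of load $0$. Force $3a-\ell$ temporary points by Lemma 2. Add $D_0\cup D_1\cup D_2$ to every pattern.

3. Offer $(X,\emptyset)$, where $X$ has $\lfloor(a-\ell)/(q-u)\rfloor$ points for each pattern, with that pattern as their support.

4. After Chooser has picked a point, discard the temporary points, if any.

The offer in step 3 satisfies (O1), as witnessed by $Q$. An index in one of the sets $D_v$ has load at most $a$ and misses no point of $X$. Any other index of $Q$ has load at most $\ell$ and lies outside $q-u$ patterns, so it misses at most $a-\ell$ points of $X$.

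If Chooser answers, then $X\ne\emptyset$ and so $\ell<a$. Thus $\ell\le a$ is maintained. At most $b+1\leq 6a$ phases are played.

Step 2 is possible if $m$ is large. Indeed, if $z$ indices have load $0$ before a phase, then at least $\lfloor z/q\rfloor-6$ have load $0$ after it. For sufficiently large $m$, six such indices therefore remain throughout, and $Q$ contains six of them.

It remains to verify (O2) in step 3. For this we show that the maximum load stays close to the mean.

*The loads.* Put $\eta=q+6$, and assume $m\ge2a^2\eta$. Let $\mu$ be the mean of the $m$ loads, and let $\Phi=\sum_i(\ell_i-\mu)^2$. Consider a phase that Chooser answers, and let $S$ be the support of the chosen point. There are at most $a$ classes. For each class $Y$, the number $|S\cap Y|$ differs from $\delta|Y|$ by at most $\eta$. Hence $|S|\le\delta w+a\eta$, and
$$\sum_{i\in S}(\ell_i-\mu)\ \le\ \delta\sum_{i\in Q}(\ell_i-\mu)+a^2\eta\ \le\ a^2\eta.$$
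The last inequality holds because $Q$ consists of indices of least load.

The mean minimizes the sum of squared deviations. So this phase increases $\Phi$ by at most
$$2\sum_{i\in S}(\ell_i-\mu)+|S|\le2m.$$
After $s\le6a$ phases we therefore have
$$\Phi\le12am,\qquad\mu\le\frac{\delta w}{m}s+3.$$

At least $f$ indices have load at least $\ell-1$. This is trivial if $\ell=0$. Otherwise, consider the phase in which some index first reached the load $\ell$. That index was in $Q$ with load $\ell-1$, so the $f$ indices outside $Q$ already had load at least $\ell-1$. It follows that $\ell-1-\mu\le\sqrt{\Phi/f}=O(\sqrt a)$, and so
$$s\ \ge\ \frac{m}{\delta w}\,\ell-O(\sqrt a).\tag{4}$$
By step 3 we also have
$$|X|\ \ge\ \frac{a-\ell}{1-\delta}-q.\tag{5}$$

*Conclusion for Theorem 5.* Take $\delta=m/(m+w)$, which depends only on $p$. Then
$$\frac m{\delta w}=\frac1{1-\delta}=\frac{3p-1}{2p-1}.$$
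By (4) and (5),
$$|P|+|X|\ge\frac{3p-1}{2p-1}\,a-O(\sqrt a).$$
For large $a$ this exceeds $b$, so (O2) holds.

*Conclusion for Theorem 6.* Here $m/w=2-O(1/m)$ and $m\ge a$. So (4) gives $s\ge2\ell/\delta-O(\sqrt a)$. At step 3 the position also contains $3a-\ell=2\ell+3(a-\ell)$ temporary points. Thus
$$|P|+|X|\ \ge\ \Big(2+\frac2\delta\Big)\ell+\Big(3+\frac1{1-\delta}\Big)(a-\ell)-O(\sqrt a).$$
At $\delta=2-\sqrt2$ both coefficients equal $4+\sqrt2$. Choose a rational $\delta$ close enough to this value that both exceed $\lambda$. Then (O2) holds for all large $a$. ∎

### 5.5 Success Ratios above $\frac58$

Jain and Sharma proved that $\mathbf{Team}^m_n\mathbf{TxtEx}^0\subseteq\mathbf{Team}^2_3\mathbf{TxtEx}^0$ whenever $m/n>5/8$ [6, Theorem 21]. They gave no version with errors. In this range the good grammars need not form a majority of the first $m$ entries of the list, so Lemma 1 does not suffice. The error factor is nevertheless bounded.

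**Theorem 7** *If $5/8<m/n\le 1$, then $\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{Team}^2_3\mathbf{TxtEx}^{23a}$.*

We use the following result of theirs.

**Lemma 3** [6, Lemma 6] *From $m$ grammars one can compute two grammars such that, for every language $L$, the following holds. If more than $2m/5$ of the given grammars are for $L$, then at least one of the two is for $L$. If more than $3m/5$ are for $L$, then both are.*

Lemma 3 needs grammars that agree exactly. The next lemma supplies them.

**Lemma 4** *From $g_1,\dots,g_m$ one can compute $g'_1,\dots,g'_m$ with the following property. If $G=\{i\mid W_{g_i}=^aL\}$ has more than $2m/5$ elements, then there is a language $L'=^{23a}L$ such that $W_{g'_i}=L'$ for all $i\in G$.*

PROOF. Let $k=\lfloor2m/5\rfloor+1$. A *snapshot* is a tuple $Z=(Q,s,t,C)$, where $Q$ is a set of $k$ indices, $s\le t$, and $C$ is a finite set with
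$$|W_{g_i,s}-C|\le a\quad\text{and}\quad|C-W_{g_i,t}|\le a\qquad\text{for all }i\in Q.$$
Its *yield* is the set of numbers that lie in $W_{g_i,s}$ for at least $k/2$ indices $i\in Q$.

For another snapshot $Z'=(Q',s',t',C')$, write $Z\to Z'$ if $t'\le s$ and $|C'-C|\le2a$. Comparing $C'$ with $C$ through a common index shows that
$$t'\le s\ \text{ and }\ Q\cap Q'\ne\emptyset\quad\Longrightarrow\quad Z\to Z'.\tag{6}$$

Call $Z$ a *start for $i$* if $|C-W_{g_i}|\le a$. This is an r.e. condition. Let $g'_i$ enumerate the yields of all snapshots that can be reached from a start for $i$ by zero or more arrows.

Now let $L$ and $G$ be as in the statement, and fix $H\subseteq G$ with $|H|=k$. Call a snapshot *sound* if $Q=H$ and $C\subseteq L$. For every $s$, the tuple $(H,s,t,L\cap[0\,..\,s])$ is a sound snapshot once $t$ is large enough. Call a snapshot *reachable* if it can be reached from a sound one by zero or more arrows. Let $L'$ be the union of the yields of the reachable snapshots.

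Let $i\in G$. Every sound snapshot is a start for $i$. Conversely, a start $Z'$ for $i$ has $|C'-L|\le2a$, so $Z\to Z'$ for a sound snapshot $Z$ of the above form with large $s$. Hence $W_{g'_i}=L'$.

To count the errors of $L'$, take a reachable snapshot $(Q,s,t,C)$ and a shortest path to it from a sound snapshot. By (6), snapshots that are not adjacent on this path have disjoint index sets. As $3k>m$, no three such sets are pairwise disjoint, so the path has at most three arrows. Therefore $|C-L|\le6a$, and $|W_{g_i,s}-L|\le7a$ for all $i\in Q$.

For each $i$ the sets $W_{g_i,s}$ form a chain. So, over all reachable snapshots together, the index $i$ votes for at most $7a$ numbers outside $L$. This gives
$$\frac k2\,|L'-L|\le\sum_{i\in H}|W_{g_i}-L|+7a(m-k).$$
The sound snapshots with $s\to\infty$ show that each element of $L-L'$ is missing from $W_{g_i}$ for more than $k/2$ indices $i\in H$. So
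$$\frac k2\,|L-L'|\le\sum_{i\in H}|L-W_{g_i}|.$$
Adding the two inequalities, we find that $L'$ has at most $2a+14a(m-k)/k\le23a$ errors. ∎

PROOF OF THEOREM 7. We use the list of Section 5.1, which here has fewer than $3m/5$ bad entries. The first two machines apply Lemma 4, and then Lemma 3, to $g_1,\dots,g_m$. The third machine uses the second grammar of Lemma 1 on the first $m'=m+\lceil2m/5\rceil$ entries, with $f=n-m<m'/2$.

More than $2m/5$ of $g_1,\dots,g_m$ are good, so at least one of the first two machines succeeds. If more than $3m/5$ are good, both succeed. Otherwise the list has at least $\lceil2m/5\rceil$ bad entries in addition to its $m$ or more good ones. The first $m'$ entries then exist, and the third machine succeeds. ∎

## 6 Conclusions

Each error bound in the team simulations of [6, Theorems 2, 3, 4, 11, 27] can be replaced by a constant multiple of $a$. For aggregation into one machine, with finitely many omissions allowed, the number of errors of commission is now known exactly for every team with ratio above $2/3$. Its largest value is $4a-1$.

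We have not determined the exact total number of errors. The best constant for aggregation lies between $4+\sqrt2$ and $4+2\sqrt3$. For the simulations by two out of three machines (Theorems 2 and 7) we have proved upper bounds only. We also leave open whether there is an absolute constant $\lambda$ such that every error-free inclusion $\mathbf{Team}^m_n\mathbf{TxtEx}^0\subseteq\mathbf{Team}^{k}_{l}\mathbf{TxtEx}^0$ implies $\mathbf{Team}^m_n\mathbf{TxtEx}^a\subseteq\mathbf{Team}^{k}_{l}\mathbf{TxtEx}^{\lfloor\lambda a\rfloor}$ for all $a$.
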